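# The exact model manifolds of spiking networks with light-tailed voltages are hyperribbons

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of spike patterns available to a neural circuit grows exponentially with its size and with the length of a trial. Crosser and Brinkman found numerically that a stationary, population-averaged Gaussian approximation of a spiking network has a hierarchical model manifold under the symmetrized Kullback–Leibler (isKL) embedding. They asked whether the embedding extends to the distribution of whole trajectories. We give this extension for nonlinear Hawkes networks whose timescales vary over a compact range. We assume that the firing-rate function and its logarithm are analytic in a strip, with at most linear growth, and that the voltages have a bounded exponential moment on average. As the membrane and synaptic timescales vary, the $k$th width of the exact spike-train manifold is at most $Ce^{-ck^{1/4}}$. Hence $O(\log^4(1/\delta))$ coordinates reproduce every divergence, per neuron and unit time, to accuracy $\delta$. Size, duration and connectivity enter only through the voltage bound. For the rate function of Crosser and Brinkman, both exponents are optimal in the worst case. We verify the voltage bound for several recurrent architectures. These include a class of balanced random networks with saturating rates, for which the bound depends on duration but not on size. We also show that the uniform hierarchy fails when only some of the neurons are observed.

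## I. Introduction

A circuit of $N$ neurons observed for a time $T$ can emit an enormous variety of spike patterns. Changing a cellular property, such as the membrane time constant, changes the probability of all of them at once. How many numbers are needed to describe such changes, and does that number grow with the circuit?

Information geometry poses this question in terms of the model manifold, the set of predictions swept out as parameters vary. Many model manifolds are *hyperribbons*, with rapidly decreasing successive widths [1]. For least-squares models, Quinn, Wilber, Townsend and Sethna derived this structure from the smoothness of the predictions [2]. For probabilistic models, Teoh *et al.* showed that the isKL embedding of an exponential family has twice as many coordinates as the family has natural parameters [3]. Andrieux obtained the analogue for finite Markov chains, with a dimension that grows with the number of transitions [4]. Recent methods compute the local Fisher geometry of more general stochastic simulators [5]. None of these results bounds the widths of a large interacting point process.

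Crosser and Brinkman [6] applied the isKL embedding to a spiking network with variable membrane and synaptic timescales. To obtain an exponential family, they averaged over populations, made a Gaussian approximation and passed to the stationary state. They identified the non-stationary case as the main next step, and noted that an embedding of the path distribution would need a new proof. One difficulty is that network activity need not depend smoothly on the timescales, uniformly in $N$ and $T$. Near a bifurcation, firing rates can change arbitrarily abruptly.

Here we remove all three reductions. Two observations make this possible. First, the expected log-likelihood of one model under another needs to be smooth in only one of its two arguments. Second, for a fixed spike history, the voltage at one pair of timescales can be obtained from the voltage at another by a linear filter that does not contain the synaptic weights. Under the assumptions of Sec. II, the tails of the voltage distribution therefore control the whole manifold, whatever the collective dynamics.

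Several of our tools are borrowed. Bounding eigenvalues by Chebyshev expansion goes back to Little and Reade [7] and underlies [2]. Polynomial approximate sufficient statistics were developed for generalized linear models in [8,9], with a number of statistics that grows with the number of covariates. Our lower bound uses a Fourier argument of the kind familiar in kernel interpolation [10]. Changes of measure and the removal of a single unit are established methods for disordered dynamics [11,12].

Section II defines the models and Sec. III the geometric quantities. Section IV states the results, and Sec. V discusses their scope. The proofs are in the appendices.

## II. Models

### A. Nonlinear Hawkes process

Let $n_i(t)$ count the spikes of neuron $i$ during $[0,T]$. Its conditional intensity is $\phi(V_i(t-))$, where

$$
dV_i=\big[-\gamma(V_i-\varepsilon_i)+I_i(t)\big]dt+\sum_{\ell=1}^{d-1}s_\ell\,dX_i^\ell,\qquad
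dX_i^\ell=\mu_i^\ell(t)\,dt+\sum_{j}w_{ij}^\ell\,dn_j. \tag{1}
$$

Here $\gamma=\tau_m^{-1}$, and $s_\ell$ is the inverse synaptic timescale of input channel $\ell$. The parameter $\theta=(\gamma,s_1,\dots,s_{d-1})$ ranges over a nondegenerate compact box $\Theta\subset(0,\infty)^d$, with $d\ge2$.

The case $d=2$ contains the model of [6], with the refractory self-coupling placed in $w_{ii}$. Taking $d=3$, with separate excitatory and inhibitory channels, lets their ratio vary too.

A *network* is a choice of $N$, $T$, real weights, bounded deterministic currents, reversal potentials and initial voltages. None of these depends on $\theta$.

Throughout, $\phi$ is positive on $\mathbb R$. We assume that $\phi$ and $\psi=\log\phi$ extend analytically to a strip $|\operatorname{Im}z|\le\sigma$, on which $|\phi|+|\psi|\le C(1+|z|)$. This holds for the function used in [6],

$$
\phi_0(x)=\tfrac12\big(x+\sqrt{x^2+1/2}\big)=8^{-1/2}e^{\operatorname{arcsinh}(\sqrt2x)}.
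$$

It also holds for the logistic function and for the saturating function $\phi_0/(1+\phi_0/\bar\phi)$ with any $\bar\phi>0$.

Given a raster $n$, Eq. (1) can be solved at any $\theta$, whether or not that value generated the spikes:

$$
V_i^\theta(t)=\varepsilon_i+(V_i(0)-\varepsilon_i)e^{-\gamma t}+\int_0^te^{-\gamma(t-r)}I_i(r)\,dr+\sum_\ell U_i^{\ell,\theta}(t), \tag{2}
$$

where $U_i^{\ell,\theta}(t)=s_\ell\int_{[0,t)}e^{-\gamma(t-r)}dX_i^\ell(r)$.

Because voltages are determined by spikes, their joint laws at different $\theta$ are in general mutually singular. We therefore work with the law $\mathbb P_\theta$ of the raster. Linear growth of $\phi$ excludes explosion. Relative to independent unit-rate Poisson processes, this law has the standard likelihood [13]

$$
\log p(n|\theta)=NT+\sum_i\Big[\int_0^T\psi(V_i^\theta)\,dn_i-\int_0^T\phi(V_i^\theta)\,dt\Big]. \tag{3}
$$

### B. Voltage scale

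Write $\langle\!\langle f\rangle\!\rangle_\theta=(NT)^{-1}\sum_i\int_0^T\mathbb E_\theta f_i(t)\,dt$ for the average over neurons, times and trials. Define the voltage amplitude

$$
A_i^\theta(t)=A_i^0+\sum_\ell|U_i^{\ell,\theta}(t)|,\qquad A_i^0=|\varepsilon_i|+|V_i(0)|+\sup_t|I_i(t)|.
$$

For $d=2$, this is comparable to $A_i^0+|V_i^\theta(t)|$. Given a scale $L\ge1$, set

$$
M(\theta)=\langle\!\langle e^{A^\theta/L}\rangle\!\rangle_\theta,\qquad M_*=\sup_\Theta M,\qquad \overline M=\int M\,d\rho, \tag{4}
$$

where $\rho$ is a prior on $\Theta$. A bound on $M$ says that a typical neuron rarely leaves a voltage range of order $L$. Excitation and inhibition within a channel may each be large, provided they cancel.

### C. Network architectures

The main theorem assumes nothing about connectivity. We will verify its hypothesis for three architectures. Each has $d=2$ and $A_i^0\le K$ for a fixed $K$.

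*Saturating networks* have bounded $\phi$, with $|\mu_i|\le K$ and $\sum_j|w_{ij}|\le K$. The constant $K$ may be arbitrarily large.

*Subcritical networks* have $\phi=\phi_0$ and the same bounds on $\mu$ and $w$. In addition, $s\sum_j\max(w_{ij},0)\le q\gamma$ for every $i$ and every $\theta\in\Theta$, with a fixed $q<1$.

*Balanced random networks* have populations $E$ and $I$ containing fixed positive fractions $f_E,f_I$ of the neurons. For $i\in P$ and $j\in Q$, where $P,Q\in\{E,I\}$,

$$
w_{ij}=\frac{J_{PQ}\,a_{ij}}{\sqrt N}-J_{\rm self}\,\delta_{ij},\qquad \mu_i=\sqrt N\,\mu_P.
$$

The $a_{ij}$ are independent Bernoulli($p$) variables, and $J_{PE}>0>J_{PI}$. The rate function satisfies $\phi\le\bar\phi$, with limits $0$ at $-\infty$ and $\bar\phi$ at $+\infty$. With $W_{PQ}=pf_Q|J_{PQ}|$, we require

$$
0<\mu_I<\bar\phi\,(W_{II}-W_{IE}),\qquad
0<W_{II}\mu_E-W_{EI}\mu_I<\bar\phi\,(W_{EI}W_{IE}-W_{EE}W_{II}). \tag{5}
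$$

These are balance conditions of the van Vreeswijk–Sompolinsky type [14]. The first lets the inhibitory population cancel any input it receives. The second places the balanced excitatory rate between zero and saturation. The disorder need not be weak.

## III. isKL embedding

We measure separation by the symmetrized divergence per neuron and unit time:

$$
D(\theta,\theta')=\frac{D_{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})+D_{KL}(\mathbb P_{\theta'}\|\mathbb P_\theta)}{NT}.
$$

Following [3], an isKL embedding consists of space-like coordinates $T_k^+$ and time-like coordinates $T_k^-$ such that

$$
D(\theta,\theta')=\sum_k\Big\{[T_k^+(\theta)-T_k^+(\theta')]^2-[T_k^-(\theta)-T_k^-(\theta')]^2\Big\}. \tag{6}
$$

Multidimensional scaling diagonalizes $B=-\frac12\Pi D\Pi$ on $L^2(\rho)$. Here $D$ acts as an integral operator and $\Pi$ subtracts the mean. We order the eigenvalues $\Lambda_k$ by decreasing magnitude. Then $\sqrt{|\Lambda_k|}$ is the root-mean-square width along the $k$th principal coordinate.

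A notion of dimension that needs no prior is $\dim_\delta$. It is the least number of bounded measurable coordinates for which (6) holds within $\delta$ for all pairs $\theta,\theta'$.

The min–max principle gives $|\Lambda_{k+1}|\le\|B-B'\|$ whenever $B'$ has rank at most $k$. In particular,

$$
\dim_\delta\le k\quad\Longrightarrow\quad|\Lambda_{k+1}|\le\delta/2. \tag{7}
$$

## IV. Results

Below, $c$ and $C$ denote positive constants that may change from line to line.

### A. The exact embedding is hierarchical

Let $\eta_1,\eta_2,\dots$ be the nonconstant products of Chebyshev polynomials on $\Theta$, ordered by total degree. They satisfy $|\eta_k|\le1$ and are the same for every network.

**Theorem 1.** *Consider any network, and any $L\ge1$ for which $M$ is finite on $\Theta$. The following hold with constants depending only on $\phi$ and $\Theta$, where*

$$
e_k=CL^2\exp\big[-c\,(k/L^d)^{1/(2d)}\big].
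$$

*(a) There are statistics $S_k(n)$, not depending on $\theta$, such that*

$$
\frac{\log p(n|\theta)}{NT}=S_0(n)+\sum_{k\ge1}\eta_k(\theta)S_k(n),\qquad \mathbb E_\theta|S_k|\le e_k\sqrt{M(\theta)}.
$$

*(b) The coordinates*

$$
T_k^\pm(\theta)=\tfrac12\Big[e_k^{1/2}\,\eta_k(\theta)\pm e_k^{-1/2}\,\mathbb E_\theta S_k\Big]
$$

*satisfy (6) exactly, and $|T_k^\pm(\theta)|\le\sqrt{e_kM(\theta)}$.*

*(c) If $\overline M<\infty$, then*

$$
|\Lambda_k|\le CL^{d+2}\,\overline M^{1/2}\exp\big[-c\,(k/L^d)^{1/(2d)}\big].
$$

*If $M_*<\infty$, then $\dim_\delta\le CL^d\log^{2d}(2LM_*/\delta)$ for $0<\delta\le1$.*

The proof is in Appendix A. The spike-train law is thus an infinite exponential family whose statistics become rapidly negligible. Its coordinates have the form found in [3].

The proof uses no regularity of the map $\theta\mapsto\mathbb E_\theta S_k$. A bifurcation may make these expectations change abruptly, but it cannot make them large while the voltages remain controlled. For this reason, no stationarity, mixing or stable mean-field solution is needed.

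### B. The decay law is sharp

**Theorem 2.** *Let $\phi=\phi_0$, and let $\rho$ have a density bounded below on some open subset of $\Theta$. For every $L\ge1$ and $k\ge1$ there is a network with $M_*\le2$ and*

$$
|\Lambda_k|\ge cL^{-d-2}\exp\big[-C\,(k/L^d)^{1/(2d)}\big].
$$

*The constants depend only on $\Theta$ and $\rho$. The network has no synapses, and its inputs are constant in time but differ between neurons.*

The proof is in Appendix B. Together with Theorem 1 and (7), this determines the worst-case dimension for $\phi_0$ up to constant factors:

$$
\sup_{\text{networks with }M_*\le2}\dim_\delta\ \asymp\ L^d\log^{2d}(1/\delta),\qquad \delta\le(2L)^{-C}. \tag{8}
$$

For the two timescales of [6], the answer is $L^2\log^4(1/\delta)$. At a given voltage scale, recurrent dynamics cannot raise this order above what heterogeneous uncoupled neurons already attain.

A tail hypothesis is also necessary. Appendix B shows that a bound on finitely many voltage moments guarantees no better than power-law decay.

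### C. Recurrent and balanced networks satisfy the voltage bound

**Theorem 3.** *The following constants depend on $\phi$, $\Theta$ and the fixed quantities in Sec. II C, but not on $N$ or $T$.*

*(a) Saturating and subcritical networks satisfy $M_*\le C$ with $L=C$. Hence $|\Lambda_k|\le Ce^{-ck^{1/4}}$ for every prior, and $\dim_\delta\le C\log^4(2/\delta)$ for $0<\delta\le1$.*

*(b) Fix a prior $\rho$ and $\zeta\in(0,1)$. Let $N\ge C$ and $T\le N$. With probability at least $1-\zeta-2e^{-N}$ over its connections, a balanced random network satisfies $\overline M\le C/\zeta$ with $L=C\sqrt{1+T}$. On this event, for all $k$,*

$$
|\Lambda_k|\le C\zeta^{-1/2}(1+T)^2\exp\Big[-c\Big(\frac{k}{1+T}\Big)^{1/4}\Big].
$$

The proof is in Appendix C. In part (b), the excitatory and inhibitory currents are each of order $\sqrt N$, so their cancellation has to be proved. Hydrodynamic limits near balance are known for related all-to-all networks [15]. Here we need an exponential moment in the presence of frozen random connections.

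### D. Subsampling can destroy the hierarchy

One might suspect that Theorem 1 only reflects a simple dependence of firing rates on the timescales. The next result rules this out. For a set $O$ of observed neurons, let $D_O$ be the symmetrized divergence of their marginal laws, divided by $|O|T$.

**Theorem 4.** *Let $d=2$ and $\phi=\phi_0$. There are $D_0>0$ and $C$, depending only on $\Theta$, with the following property. Given distinct $\theta_1,\dots,\theta_k\in\Theta$ and $\delta>0$, there is a feedforward network with $M_*\le C$ at $L=1$, and a set $O$ of its neurons, such that*

$$
|D_O(\theta_i,\theta_j)-D_0|\le\delta\qquad\text{for all }i\ne j.
$$

The proof is in Appendix D. Under the uniform prior on these points, the observed manifold has $k-1$ eigenvalues within $\delta/2$ of $D_0/(2k)$. Its spectrum is therefore as flat as we like. The eigenvalues of the complete network still obey $|\Lambda_j|\le Ce^{-cj^{1/4}}$.

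## V. Discussion

A hierarchy of the kind found in [6] holds for the exact, non-stationary distribution of all the spikes whenever the voltages have exponential tails. Its source is the single neuron. The likelihood of a complete raster records how each neuron responds to a given history, and that response depends analytically on the timescales. Collective dynamics determine only which histories are averaged over. Once neurons are hidden, those dynamics enter the likelihood itself, and Theorem 4 shows that the bound can fail.

The coordinates are also directly computable. The $\eta_k$ are known in advance, and every $\mathbb E_\theta S_k$ is an average over simulations at the single point $\theta$. No mean-field equation or matrix of pairwise divergences is required.

### Limitations

The bounds concern absolute divergences per neuron and unit time, and the constants have not been optimized. The number $d$ of varied parameters is fixed. Theorem 2 is a worst-case statement, and an individual network may have faster decay.

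Theorem 3(b) requires saturation and condition (5). It does not cover the balanced network simulated in [6], whose rate function is unbounded. For that network, our result remains conditional on the voltage bound (4).

### Future directions

Two natural problems are to remove the dependence on $T$ in Theorem 3(b) and to extend that result to unbounded rates. It would also be useful to find conditions on the hidden neurons under which a partial recording inherits the hierarchy.

## Appendix A: Proof of Theorem 1

**Voltages at other timescales.** Fix $\theta\in\Theta$ and put $g=\frac12\min_\Theta\gamma$. Let $\theta'\in\mathbb C^d$ lie within distance $g$ of $\Theta$, so that $\operatorname{Re}\gamma'\ge g$. Integrating the identity

$$
e^{-\gamma't}=e^{-\gamma t}+(\gamma-\gamma')\int_0^te^{-\gamma'(t-r)}e^{-\gamma r}\,dr
$$

against the input gives, for every raster,

$$
U_i^{\ell,\theta'}(t)=\frac{s_\ell'}{s_\ell}\Big[U_i^{\ell,\theta}(t)+(\gamma-\gamma')\int_0^te^{-\gamma'(t-r)}U_i^{\ell,\theta}(r)\,dr\Big]. \tag{A1}
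$$

The weights do not appear in this relation. By (2), the analytic function $\theta'\mapsto V_i^{\theta'}(t)$ is bounded on this neighborhood by $CZ_i(t)$, where

$$
Z_i(t)=1+\tfrac12A_i^\theta(t)+\tfrac12\int_0^tg\,e^{-g(t-r)}A_i^\theta(r)\,dr.
$$

The exponential kernel has mass at most one. Jensen's inequality and Fubini's theorem therefore give

$$
\langle\!\langle e^{Z/L}\rangle\!\rangle_\theta\le e\,\big(M(\theta)+\tfrac12\big)\le5M(\theta). \tag{A2}
$$

**Chebyshev coefficients.** Write each coordinate of $\theta'$ as the center of its interval plus its half-width times $\cos\vartheta_l$. If all $|\operatorname{Im}\vartheta_l|\le h\le c$, then $\theta'$ is within $Ch$ of $\Theta$. The voltage is real on $\Theta$, so Cauchy's estimate gives $|\operatorname{Im}V_i^{\theta'}(t)|\le CZ_i(t)h$.

Choose $h=c/Z_i(t)$, with $c$ small enough that this is at most $\sigma$. Then $\phi(V_i^{\theta'}(t))$ and $\psi(V_i^{\theta'}(t))$ are analytic, even and periodic in each $\vartheta_l$. Both are bounded by $CZ_i(t)$. Shifting the Fourier contours bounds their Chebyshev coefficients, indexed by $\alpha\in\mathbb N_0^d$:

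$$
|\phi_{i,\alpha}(t)|+|\psi_{i,\alpha}(t)|\le CZ_i(t)\,e^{-c|\alpha|/Z_i(t)},\qquad |\alpha|=\textstyle\sum_l\alpha_l.
$$

These coefficients are predictable functions of the raster. Only their bound involves $\theta$. Define

$$
S_\alpha=\frac1{NT}\sum_i\Big[\int_0^T\psi_{i,\alpha}\,dn_i-\int_0^T\phi_{i,\alpha}\,dt\Big],
$$

adding $1$ when $\alpha=0$. By (3), these are the Chebyshev coefficients of $(NT)^{-1}\log p(n|\cdot)$.

Under $\mathbb P_\theta$, the intensity of $n_i$ is $\phi(V_i^\theta)\le CZ_i$. Hence

$$
\mathbb E_\theta|S_\alpha|\le C\,\langle\!\langle Z^2e^{-c|\alpha|/Z}\rangle\!\rangle_\theta.
$$

Now $Z^2\le CL^2e^{Z/(4L)}$ and $c|\alpha|/Z+Z/(4L)\ge\sqrt{c|\alpha|/L}$. Using (A2) and the Cauchy–Schwarz inequality,

$$
\mathbb E_\theta|S_\alpha|\le CL^2e^{-\sqrt{c|\alpha|/L}}\,\langle\!\langle e^{Z/(2L)}\rangle\!\rangle_\theta\le CL^2e^{-\sqrt{c|\alpha|/L}}\sqrt{M(\theta)}.
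$$

The $k$th nonzero multi-index has $|\alpha|\ge k^{1/d}/2$. This proves (a).

**The embedding.** The series in (a) converges absolutely in $L^1$ under each of the laws $\mathbb P_\theta$. Writing $\bar S_k(\theta)=\mathbb E_\theta S_k$, we obtain

$$
D(\theta,\theta')=\sum_{k\ge1}[\eta_k(\theta)-\eta_k(\theta')]\,[\bar S_k(\theta)-\bar S_k(\theta')]. \tag{A3}
$$

Each summand equals the corresponding difference of squares in (6). Since $M\ge1$, part (b) follows.

Double centering (A3) gives

$$
B=\tfrac12\sum_k\big(\Pi\eta_k\otimes\Pi\bar S_k+\Pi\bar S_k\otimes\Pi\eta_k\big).
$$

The first $k$ terms have total rank at most $2k$, and the remainder has norm at most $\overline M^{1/2}\sum_{j>k}e_j$. Likewise, truncating (A3) uses $2k$ coordinates and makes a uniform error of at most $4M_*^{1/2}\sum_{j>k}e_j$. Comparison with an integral gives

$$
\sum_{j>k}e_j\le CL^{d+2}\exp\big[-c\,(k/L^d)^{1/(2d)}\big].
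$$

Both statements in (c) follow. ∎

## Appendix B: Proof of Theorem 2

Use the coordinates $u=(1,s_1,\dots,s_{d-1})/\gamma$. A neuron of *type* $(b,x)\in\mathbb R\times\mathbb R^d$ has no incoming synapses, has $\varepsilon=V(0)=b$, and receives constant currents $(I,\mu^1,\dots,\mu^{d-1})=x$. Its voltage is

$$
V(t)=b+(1-e^{-\gamma t})\,x\cdot u. \tag{B1}
$$

**Lemma.** *There is $R_0$ with the following property. For all $R\ge R_0$ and $\omega\ge1$, some network of such neurons has $A_i^\theta(t)\le CR$ and at least $c(R\omega)^d$ eigenvalues of magnitude at least $cR^{-d-2}e^{-C\omega}$.*

*Proof.* **Reduction to a distribution of types.** Let $\nu$ be a compactly supported probability measure on types. Approximate it by empirical measures and let $T\to\infty$. The resulting divergences converge uniformly to

$$
D_\nu(u,u')=\int[\phi(b+x\cdot u)-\phi(b+x\cdot u')]\,[\psi(b+x\cdot u)-\psi(b+x\cdot u')]\,d\nu.
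$$

The eigenvalues converge as well, so it suffices to treat the associated operator $B_\nu$.

Fix a cube $Q$ on which the density $\rho(u)$ is bounded below. For real $f\in L^2(Q)$ with $\int f=0$, put

$$
F(b,x)=\int_Q\phi(b+x\cdot u)f(u)\,du,\qquad G(b,x)=\int_Q\psi(b+x\cdot u)f(u)\,du.
$$

The function $\tilde f=f/\rho$, extended by zero, satisfies

$$
\langle\tilde f,B_\nu\tilde f\rangle_\rho=\int FG\,d\nu,\qquad \|\tilde f\|_\rho\le C\|f\|_2. \tag{B2}
$$

Set $H=4R\max_\Theta|u|$. Under $\nu_\pm$, let $x$ be uniform on the ball $|x|\le R$. Independently, let $b$ have density $2|b|/H^2$ on $0<\pm b<H$. Then

$$
\langle\tilde f,(B_{\nu_-}-B_{\nu_+})\tilde f\rangle_\rho=\frac2{H^2}\,\mathbb E_x\int_{-H}^H(-b)FG\,db. \tag{B3}
$$

We show that this difference is positive on a large subspace.

**Test functions.** Take the span of the Dirichlet sine modes of $Q$ whose indices are all at most $J=\lfloor cR\omega\rfloor$. For small $c$, its elements satisfy

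$$
\|\nabla f\|_2^2\le\tfrac12(R\omega)^2\|f\|_2^2. \tag{B4}
$$

Let $\mathcal E$ be the subspace orthogonal to all polynomials of degree less than $m=\lfloor J/2\rfloor$. Its dimension is at least $J^d-m^d\ge J^d/2$. We take $R_0$ large enough that $m\ge4$ and $H\ge1$.

For $|b|\ge H$, both $\phi_0$ and $\psi$ are analytic and bounded by $C|b|$ on the disk $|z-b|\le|b|/2$. Also $|x\cdot u|\le H/4$. Taylor expansion about $b$ then gives, for $f\in\mathcal E$,

$$
|F|+|G|\le C|b|\Big(\frac H{2|b|}\Big)^m\|f\|_2,\qquad
\int_{|b|>H}|bFG|\,db\le CR^4\,4^{-m}\|f\|_2^2. \tag{B5}
$$

**A positivity identity.** Take Fourier transforms in $b$, with kernel $e^{-i\xi b}$. Define

$$
\mathcal K(\xi)=K_0(|\xi|/\sqrt2)=\int_0^\infty e^{-|\xi|\cosh y/\sqrt2}\,dy,\qquad
h(\xi)=\frac1\xi\int_Qf(u)\,e^{i\xi x\cdot u}\,du,
$$

where $K_0$ is the modified Bessel function. The transform of $\psi'(b)=(b^2+1/2)^{-1/2}$ is $2\mathcal K$. Since $\phi_0'=(1+b\psi')/2$, the transform of $\phi_0''$ is $-\xi\mathcal K'$. Consequently

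$$
\hat F=\mathcal K'h,\qquad \hat G=-2i\,\mathcal Kh.
$$

By (B5), $bF$ and $G$ are square integrable. Parseval's identity and an integration by parts give

$$
\int_{\mathbb R}(-b)FG\,db=\frac1\pi\operatorname{Re}\int(\mathcal K'h)'\,\mathcal K\bar h\,d\xi
=\frac1{2\pi}\int\big(\mathcal K\mathcal K''-\mathcal K'^2\big)|h|^2\,d\xi. \tag{B6}
$$

There are no boundary terms, because $h=O(|\xi|^{m-1})$ at zero and $\mathcal K$ decays exponentially. The weight in (B6) is positive:

$$
\mathcal K\mathcal K''-\mathcal K'^2=\frac14\int_0^\infty\!\!\int_0^\infty(\cosh y-\cosh y')^2\,e^{-|\xi|(\cosh y+\cosh y')/\sqrt2}\,dy\,dy'\ge ce^{-C|\xi|}.
$$

By (B4), at least half of the Fourier energy of $f$ lies in the ball of radius $R\omega$. Thus, for $\xi\ge\omega$,

$$
\mathbb E_x|h(\xi)|^2\ge c\,\xi^{-2}(R\xi)^{-d}\|f\|_2^2.
$$

Keeping only $\xi\in[\omega,\omega+1]$, we see that the $x$-average of (B6) is at least $cR^{-d}e^{-C\omega}\|f\|_2^2$. Since $m\ge cR\omega$, the tail in (B5) is less than half of this once $R_0$ is large. By (B2) and (B3),

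$$
\langle\tilde f,(B_{\nu_-}-B_{\nu_+})\tilde f\rangle_\rho\ge\lambda\|\tilde f\|_\rho^2\quad(f\in\mathcal E),\qquad \lambda=cR^{-d-2}e^{-C\omega}.
$$

Suppose that each of $B_{\nu_\pm}$ had fewer than $\frac12\dim\mathcal E$ eigenvalues of magnitude at least $\lambda/3$. Some nonzero $f\in\mathcal E$ would then have $\tilde f$ orthogonal to all the corresponding eigenvectors. This contradicts the last inequality, so one of the two operators has the required eigenvalues. The amplitude bound follows from $|b|+|x|\le CR$. ∎

To prove the theorem, apply the lemma with

$$
\omega=C\big[1+(k/L^d)^{1/(2d)}\big],\qquad R=L\omega.
$$

For large $C$ we have $R\ge R_0$ and $c(R\omega)^d\ge k$. Add neurons of type $(0,0)$ until the original neurons form a fraction $1/\lceil e^{CR/L}\rceil$ of the network. The new neurons have zero amplitude and contribute nothing to the divergence. Hence $M_*\le2$, and every eigenvalue is multiplied by a factor of at least $e^{-C\omega}$. This gives $|\Lambda_k|\ge cL^{-d-2}e^{-C\omega}$. ∎

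For the remark following (8), fix $r\ge1$. Take $\omega=1$ and $R=Ck^{1/d}$, and dilute to a fraction $1/\lceil R^r\rceil$. Then $\langle\!\langle(A^\theta)^r\rangle\!\rangle_\theta$ is bounded uniformly in $k$ and $\theta$, while $|\Lambda_k|\ge c_rk^{-(r+d+2)/d}$.

## Appendix C: Proof of Theorem 3

The spectral and dimension bounds follow from Theorem 1, so we need only bound $M$. Fix $\theta$; all constants are uniform in it. Let $z_j(t)=\int_0^te^{-\gamma(t-r)}dn_j(r)$, and let $\mathcal L$ denote the generator.

### 1. Saturating and subcritical networks

If $\phi\le\bar\phi$, construct the spike trains by thinning independent Poisson processes of rate $\bar\phi$. Then $z_j\le\bar z_j$, where the $\bar z_j$ are independent shot noises. Campbell's formula gives

$$
\mathbb Ee^{\kappa\bar z_j(t)}\le\exp\big[\bar\phi\,(e^\kappa-1)/\gamma\big]\qquad(\kappa>0). \tag{C1}
$$

In the subcritical case, $\phi_0(V_i)\le C+s\sum_j\max(w_{ij},0)\,z_j$. Choose $\kappa>0$ such that $q'=q(e^\kappa-1)/\kappa<1$, and set

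$$
G_{ij}=\frac{(e^\kappa-1)\,s\max(w_{ij},0)}{\gamma\kappa},\qquad v_i=e^{\kappa z_i}.
$$

The row sums of $G$ are at most $q'$. Using $ye^x\le xe^x+e^y$,

$$
\mathcal Lv_i\le\big[C-\gamma(1-q')\kappa z_i\big]v_i+\gamma(Gv)_i\le-\gamma v_i+\gamma(Gv)_i+C.
$$

The matrix $e^{-\gamma(1-G)t}$ has nonnegative entries and row sums at most $e^{-\gamma(1-q')t}$. Apply Dynkin's formula to $r\mapsto e^{-\gamma(1-G)(t-r)}v(r)$, with localization and Fatou's lemma. This gives $\mathbb Ev_i(t)\le C$.

In both cases, therefore, $\mathbb Ee^{\kappa z_j(t)}\le C$ for some fixed $\kappa>0$. Since $A_i^\theta\le C+s\sum_j|w_{ij}|z_j$, Jensen's inequality gives $M_*\le C$ for $L=1+K\kappa^{-1}\max_\Theta s$. This proves (a).

### 2. Balanced networks: the population input

Let $\Xi_{ij}=J_{PQ}(a_{ij}-p)$. For $i\in P$, decompose the synaptic voltage as

$$
U_i=m_P+Y_i-sJ_{\rm self}z_i,\qquad Y_i=\frac s{\sqrt N}\sum_j\Xi_{ij}z_j, \tag{C2}
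$$

where

$$
m_P=s\sqrt N\mu_P\,\frac{1-e^{-\gamma t}}\gamma+\frac{sp}{\sqrt N}\sum_QJ_{PQ}\sum_{j\in Q}z_j.
$$

A matrix with independent, centered, bounded entries satisfies $\|\Xi\|\le C\sqrt N$ with probability at least $1-2e^{-N}$ [16, Theorem 4.4.5]. In this subsection we fix such a connectivity. Then

$$
\sum_P\sum_{i\in P}(V_i-m_P)^2\le C\big(N+\|\bar z\|^2\big). \tag{C3}
$$

We will also need, for each fixed $\kappa>0$,

$$
\mathbb Ee^{\kappa\|\bar z\|}\le e^{C_\kappa\sqrt N}. \tag{C4}
$$

To see this, split the coordinates at $\sqrt N$ to obtain $\|\bar z\|\le\sqrt N+\sum_j\bar z_j\min(1,\bar z_j/\sqrt N)$. Each summand has exponential moment at most $1+\kappa N^{-1/2}\,\mathbb E[\bar z_j^2e^{\kappa\bar z_j}]$. Independence and (C1) give (C4).

**Drift.** Let $r_Q\in[0,\bar\phi]$ be the average of $\phi(V_j)$ over population $Q$. Put $x=m_E-(W_{EI}/W_{II})m_I$. Then

$$
\mathcal Lx=-\gamma x+s\sqrt N(\alpha-\beta r_E),\qquad
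\mathcal Lm_I=-\gamma m_I+s\sqrt N(\mu_I+W_{IE}r_E-W_{II}r_I),
$$

where $\alpha=\mu_E-W_{EI}\mu_I/W_{II}$ and $\beta=W_{EI}W_{IE}/W_{II}-W_{EE}$. By (5),

$$
\delta_0=\tfrac12\min\big\{\alpha,\ \beta\bar\phi-\alpha,\ \mu_I,\ (W_{II}-W_{IE})\bar\phi-\mu_I\big\}>0.
$$

Let $\mathcal G$ be the event $\|\bar z(t)\|\le K_0\sqrt N$, with $K_0$ to be chosen. On $\mathcal G$, (C3) and Chebyshev's inequality show that $r_Q\to\bar\phi$ as $m_Q\to+\infty$ and $r_Q\to0$ as $m_Q\to-\infty$. The convergence is uniform in $N$ and $t$. Hence there is $K_1>0$, depending on $K_0$, such that on $\mathcal G$,

$$
\begin{aligned}
|m_E|\ge K_1&\ \Longrightarrow\ \operatorname{sgn}(m_E)\,(\alpha-\beta r_E)\le-\delta_0,\\
|m_I|\ge K_1&\ \Longrightarrow\ \operatorname{sgn}(m_I)\,(\mu_I+W_{IE}r_E-W_{II}r_I)\le-\delta_0.
\end{aligned}
$$

**Lyapunov function.** Fix a convex $C^2$ function $\chi$ that vanishes on $(-\infty,0]$ and has slope one on $[1,\infty)$. Define

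$$
\mathcal H=\chi(|x|-K_2)+\Gamma\,\chi(|m_I|-K_1),\qquad
K_2=K_1+\frac{W_{EI}}{W_{II}}(K_1+1),\qquad \Gamma=1+\frac{\beta\bar\phi}{\delta_0}.
$$

The jumps of $m=(m_E,m_I)$ are $O(N^{-1/2})$ and occur at total rate at most $\bar\phi N$. Therefore

$$
\mathcal Le^{\mathcal H}\le e^{\mathcal H}\,(\nabla\mathcal H\cdot\mathcal Lm+C).
$$

The leak terms contribute nonpositively, so $\nabla\mathcal H\cdot\mathcal Lm\le C\sqrt N$ everywhere. On $\mathcal G$ there are three cases.

1. If $|m_I|\ge K_1+1$, then $\nabla\mathcal H\cdot\mathcal Lm\le s\sqrt N(\beta\bar\phi-\Gamma\delta_0)=-s\delta_0\sqrt N$.
2. If $|m_I|<K_1+1$ and $|x|\ge K_2+1$, then $m_E$ has the sign of $x$ and $|m_E|\ge K_1$. The first term of $\mathcal H$ contributes at most $-s\delta_0\sqrt N$, and the second contributes nonpositively.
3. Otherwise $\mathcal H\le1+\Gamma$.

For large $N$ we conclude that

$$
\mathcal Le^{\mathcal H}\le\sqrt N\,\big[-ce^{\mathcal H}+C+Ce^{\mathcal H}\mathbf 1_{\mathcal G^c}\big].
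$$

Moreover, $\mathcal H\le C|m|\le C_1(\sqrt N+\|\bar z\|)$, with $C_1$ independent of $K_0$. By (C4), a large enough $K_0$ gives

$$
\mathbb E[e^{\mathcal H}\mathbf 1_{\mathcal G^c}]\le e^{(C_1-K_0)\sqrt N}\,\mathbb Ee^{(C_1+1)\|\bar z\|}\le1.
$$

Poisson domination justifies taking expectations in the generator inequality. Since $\mathcal H(0)=0$, Grönwall's inequality gives $\mathbb Ee^{\mathcal H(t)}\le C$ for all $t$. Because $|m|\le C(1+\mathcal H)$,

$$
\mathbb E_\theta\,e^{|m_P(t)|/C}\le C. \tag{C5}
$$

### 3. Balanced networks: the disorder

We now average over the connections as well, without conditioning on $\|\Xi\|$. Let $\mathbb P^{(i)}$ describe the system in which neuron $i$ fires at the constant rate $\bar\phi$ and all other intensities keep their original form. The likelihood ratio is

$$
\frac{d\mathbb P_\theta}{d\mathbb P^{(i)}}=\exp\Big[\int_0^T\log\frac{\phi(V_i)}{\bar\phi}\,dn_i+\int_0^T\big(\bar\phi-\phi(V_i)\big)dt\Big]\le e^{\bar\phi T}.
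$$

Under $\mathbb P^{(i)}$, the raster is independent of row $i$ of $\Xi$, and the domination $z_j\le\bar z_j$ still holds. The entries of that row are independent, centered and bounded. Hence, for $|\kappa|\le\sqrt{2N}$, (C1) gives

$$
\mathbb E^{(i)}e^{\kappa Y_i(t)}\le\Big[\mathbb E\cosh\big(C\kappa\bar z_1/\sqrt N\big)\Big]^N\le(1+C\kappa^2/N)^N\le e^{C\kappa^2}.
$$

Take $\kappa=\pm\sqrt{1+T}$, which is allowed because $T\le N$. In the original system,

$$
\mathbb E\,e^{\sqrt{1+T}\,|Y_i(t)|}\le2e^{C(1+T)}.
$$

Jensen's inequality with exponent $1/(1+T)$ gives $\mathbb Ee^{|Y_i(t)|/\sqrt{1+T}}\le C$.

Combine this with (C1), (C2) and (C5), taking $L=C\sqrt{1+T}$. Averaging over $i$, $t$ and $\rho$ yields

$$
\mathbb E\big[\overline M\,\mathbf 1_{\{\|\Xi\|\le C\sqrt N\}}\big]\le C.
$$

Markov's inequality proves (b). ∎

## Appendix D: Proof of Theorem 4

Use the types of Appendix B, with $u=(1/\gamma,s/\gamma)$. Let $\mathcal U=\{\tau u(\theta):0\le\tau\le1,\ \theta\in\Theta\}$.

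The functions $\phi_0(b+x\cdot u)$ with $|b|,|x|\le1$ span a dense subspace of $C(\mathcal U)$. Indeed, their $x$-derivatives at $x=0$ produce every monomial, because $\phi_0$ is analytic and not a polynomial. This is the standard argument of [17].

For each sign vector $\varsigma\in\{\pm1\}^k$, we can therefore choose a finite sum

$$
h_\varsigma(u)=\sum_lv_{\varsigma l}\,\phi_0(b_l+x_l\cdot u)
$$

such that $(s/\gamma)h_\varsigma(u)$ is as close as desired to $\varsigma_j$ at each $\theta_j$. Approximating a bounded continuous interpolant also ensures $|h_\varsigma|\le C$ on $\mathcal U$, with $C$ independent of $k$.

The first layer contains $N_1$ copies of each type $(b_l,x_l)$. The second layer, which is the set $O$, has one neuron for each $\varsigma$. That neuron receives weight $v_{\varsigma l}/N_1$ from each copy of type $l$, and all its other parameters vanish. By (B1), its mean voltage is

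$$
\bar V_\varsigma(t)=s\int_0^te^{-\gamma(t-r)}\,h_\varsigma\big((1-e^{-\gamma r})u\big)\,dr.
$$

This is bounded by $C$ and tends to $(s/\gamma)h_\varsigma(u)$ as $t\to\infty$. For fixed real $\kappa$, Campbell's formula gives

$$
\log\mathbb E_\theta\,e^{\kappa(V_\varsigma-\bar V_\varsigma)}=O(1/N_1), \tag{D1}
$$

uniformly in $t$ and $\theta$. Thus $M_*\le C$ at $L=1$ once $N_1$ is large.

Given the first layer, the observed neurons are independent Poisson processes. For fixed $T$, their marginal law converges in total variation, as $N_1\to\infty$, to the Poisson law with rates $\phi_0(\bar V_\varsigma)$.

The divergences converge as well. Lower semicontinuity gives one inequality. For the other, joint convexity bounds the marginal KL divergence by the expected divergence between the conditional Poisson laws, with the two first layers drawn independently. By (D1), this expectation has the required limit.

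Now let $T\to\infty$, and then improve the approximations $h_\varsigma$. For $i\ne j$, exactly half of the sign vectors have $\varsigma_i\ne\varsigma_j$. Hence $D_O(\theta_i,\theta_j)$ tends to

$$
D_0=\tfrac12\,[\phi_0(1)-\phi_0(-1)]\,[\psi(1)-\psi(-1)]>0.
$$

Choosing the $h_\varsigma$, then $T$, and then $N_1$ proves the theorem. ∎
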